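# Minibatch and Local SGD with Shuffling: Optimal Rates in Every Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

**Local Random Reshuffling** and **minibatch Random Reshuffling** are the without-replacement forms of local and minibatch SGD. For smooth objectives satisfying the Polyak–Łojasiewicz condition, Yun, Rajput and Sra proved upper and lower bounds that differ by the squared condition number $\kappa^2$. We determine the large-epoch rates of both methods up to universal constants. For the local method with gradient dissimilarity $\rho$, the initial error decays on a time scale of $\min\{\rho,\kappa\}\kappa$ *communication rounds*, where the earlier analysis needed $\rho\kappa$ *epochs*. Once $\kappa$ and $\rho$ exceed universal constants, this time scale and all three noise terms are optimal. The lower bounds hold for every choice of permutations and every round-wise step-size schedule in the stable range. We also reduce the heterogeneity error of **synchronized shuffling** by a factor equal to the local dataset size, and prove matching lower bounds for it.

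## 1 Introduction

In distributed learning, $M$ machines with $N$ data points each minimize their average loss while communicating rarely. Two methods are standard. In local SGD, every machine takes $B$ steps before the iterates are averaged. In minibatch SGD, the same $MB$ gradients are evaluated at one point and used for one step. Implementations usually pass through shuffled data, which gives the methods called local RR and minibatch RR.

Yun, Rajput and Sra (2022), henceforth YRS, analyzed both methods for $L$-smooth components whose average satisfies the $\mu$-Polyak–Łojasiewicz (PŁ) condition. Let $\kappa=L/\mu$, let $\nu$ measure the deviation within machines, and let $\tau,\rho$ measure the deviation across machines. After $K\gtrsim\rho\kappa\log(MNK^2)$ epochs, their bound for local RR is, apart from logarithms and an initial-error term,

$$
\mathcal E_{\rm loc}:=\frac{L^2}{\mu^3K^2}\left(\frac{\nu^2}{MN}+\frac{\nu^2B}{N^2}+\frac{\tau^2B^2}{N^2}\right).
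$$

For minibatch RR it is

$$
\mathcal E_{\rm mb}:=\frac{L^2\nu^2}{\mu^3MNK^2}.
$$

Their lower bounds, proved for constant step-sizes, are $\mathcal E_{\rm loc}/\kappa^2$ and $\mathcal E_{\rm mb}/\kappa^2$.

The single-machine theory has since advanced considerably (Cha et al., 2023; Liu and Zhou, 2024; Liu, 2026; Li, 2026). The distributed gap has remained: the recent survey of Emmanouilidis (2027, Table 1) lists the YRS bounds as the best known, tight up to $\kappa^2$.

### 1.1 Our contributions

- **Upper bounds (Section 3).** We remove the logarithms in $M,N,K$ and make the initial error decay with the number of rounds. For constant-step local RR, the epoch requirement drops from order $\rho\kappa$ to order $\kappa+\min\{\rho,\kappa\}\kappa B/N$, with the same logarithmic factor.
- **Lower bounds (Section 4).** We close the $\kappa^2$ gap in every term and show that the new decay rate is optimal. The bounds cover coordinated and adaptive permutations, varying step-sizes, and iterate averaging.
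- **Synchronized shuffling (Section 5).** For component-wise heterogeneity $\lambda$, we replace the term $\lambda^2/(MK^2)$ of YRS by $\min\{\lambda,\nu\}^2/(MNK^2)$. No rule for choosing permutations improves on this term in the worst case.

Appendix A compares our results and techniques with earlier work.

## 2 Problem setup

**Notation.** Write $[a]=\{1,\dots,a\}$. Norms are Euclidean. The symbols $O,\Omega,\Theta$ hide only universal constants, and $c,C$ denote positive universal constants.

**Optimization task.** We minimize $F=\frac1M\sum_mF^m$, where $F^m=\frac1N\sum_if^m_i$. Every $\nabla f_i^m$ is $L$-Lipschitz. The function $F$ has infimum $F^*>-\infty$ and satisfies

$$
\tfrac12\|\nabla F(x)\|^2\ge\mu\,(F(x)-F^*)\qquad\text{for all }x.
$$

The starting point satisfies $F(x_0)-F^*\le\Delta$.

**Algorithms.** An epoch has $n=N/B$ rounds, so $K$ epochs have $R=nK$ rounds. In each epoch, machine $m$ reads its components in the order of a permutation $\sigma^m$, using $B$ of them per round. Unless stated otherwise, the permutations are uniform and independent across machines and epochs. Round $r$ has step-size $\eta_r$ and takes the shared iterate $x_{r-1}$ to $x_r$.

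- In *local RR*, each machine takes $B$ successive component-gradient steps from $x_{r-1}$, and $x_r$ is the average of the results.
- In *minibatch RR*, $x_r$ is $x_{r-1}$ minus $\eta_r$ times the average of the $MB$ component gradients at $x_{r-1}$.

We use the four assumptions of YRS. The inequalities hold for all $x,m,i$.

**Assumption 1 (Algorithm parameters).** $B$ divides $N$. For local RR, $2\le B\le N$. For minibatch RR, $1\le B\le N/2$.

**Assumption 2 (Intra-machine deviation).** $\|\nabla f^m_i(x)-\nabla F^m(x)\|\le\nu$.

**Assumption 3 (Objective-wise deviation).** $\frac1M\sum_m\|\nabla F^m(x)\|\le\tau+\rho\|\nabla F(x)\|$, where $\rho\ge1$.

**Assumption 4 (Component-wise deviation).** $\|\nabla f_i^m(x)-\nabla\bar f_i(x)\|\le\lambda$, where $\bar f_i=\frac1M\sum_mf^m_i$.

Assumption 1 is always in force. The class $\mathcal F_{\rm obj}(L,\mu,\nu,\tau,\rho)$ contains the problems, in any dimension, that satisfy Assumptions 2 and 3. The class $\mathcal F_{\rm cmp}(L,\mu,\nu,\lambda)$ uses Assumptions 2 and 4, and is contained in $\mathcal F_{\rm obj}(L,\mu,\nu,\lambda,1)$. Throughout,

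$$
\bar\rho:=\min\{\rho,\kappa\}.
$$

## 3 Convergence analysis of minibatch and local RR

The schedules in this section are given explicitly in Appendix B.3. They depend only on $L,\mu,\rho,N,B,K$ and satisfy $\eta_r\le1/(2L)$.

### 3.1 Upper bound for minibatch RR

**Theorem 1 (Upper bound for minibatch RR).** Let $K\ge2$. There is a schedule such that, for every $F\in\mathcal F_{\rm obj}(L,\mu,\nu,\tau,\rho)$, with probability at least $1-\delta$,

$$
F(x_R)-F^*\le\Delta e^{-R/(32\kappa)}+\frac{9\nu^2}{\mu}e^{-K/(96\kappa)}+C\,\mathcal E_{\rm mb}\log\frac3\delta .
$$

The bound also holds in expectation, without the factor $\log(3/\delta)$.

### 3.2 Upper bound for local RR

**Theorem 2 (Upper bound for local RR).** Let $K\ge2$. There is a schedule such that, for every $F\in\mathcal F_{\rm obj}(L,\mu,\nu,\tau,\rho)$, with probability at least $1-\delta$,

$$
F(x_R)-F^*\le\Delta e^{-R/(32\bar\rho\kappa)}+\frac{9\nu^2}{\mu}e^{-K/(96\kappa)}+C\,\mathcal E_{\rm loc}\log\frac3\delta .
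$$

The bound also holds in expectation, without the factor $\log(3/\delta)$.

*Proof.* Both theorems are proved in Appendix B.3. Like YRS, we regard an epoch as an inexact gradient step. Heterogeneity separates the machines for only one round at a time, so $\rho$ need only restrict the total step taken in a round. A first phase uses large steps to remove the initial error. A second phase uses cancellation over whole epochs to reduce the noise. ∎

The middle term is absorbed by the last one when $K\ge192\kappa\log(MN)$, because then

$$
e^{-K/(96\kappa)}\le\frac{e^{-K/(192\kappa)}}{MN}\le\frac{(192\kappa)^2}{MNK^2}.\tag{1}
$$

**Is a schedule needed?** The better dependence on $\rho$ already holds for a constant step-size.

**Proposition 3 (Constant step-size).** Let $\ell>0$ and $K\ge16\kappa\ell\max\{1,\bar\rho B/N\}$. On $\mathcal F_{\rm obj}(L,\mu,\nu,\tau,\rho)$, local RR with $\eta=2\ell/(\mu NK)$ satisfies, with probability at least $1-\delta$,

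$$
F(x_R)-F^*\le\Delta e^{-\ell}+C\ell^2\,\mathcal E_{\rm loc}\log\frac3\delta .
$$

With $\ell=\log(MNK^2)$ this is the conclusion of YRS Theorem 2, which assumes $K\ge7\rho\kappa\ell$. Our requirement does not involve $\rho$ at all when $B\le N/\bar\rho$.

## 4 Matching lower bounds

Call a run **admissible** if its step-sizes $\eta_r$ all lie in $[0,2/L]$, or are all equal to one positive number. Its permutations are arbitrary. Our lower bounds hold for each admissible run separately. They therefore apply even when the permutations and step-sizes are chosen with full knowledge of the objective.

### 4.1 Lower bound for minibatch RR

**Theorem 4 (Lower bound for minibatch RR).** Let $K\ge\kappa\ge8000$. There are $F\in\mathcal F_{\rm obj}(L,\mu,\nu,0,1)$ and $x_0$ such that every admissible run satisfies

$$
F(x_R)-F^*\ge c\Delta e^{-8R/\kappa}+c\min\{\Delta,\mathcal E_{\rm mb}\}.
$$

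### 4.2 Lower bounds for local RR

**Theorem 5 (Lower bounds for local RR).** Let $M\ge2$ and $\kappa\ge8000$.

(a) If $K\ge\kappa$, there are $F\in\mathcal F_{\rm obj}(L,\mu,\nu,\tau,1)$ and $x_0$ such that every admissible run satisfies

$$
F(x_R)-F^*\ge c\min\{\Delta,\mathcal E_{\rm loc}\}.
$$

(b) If $\bar\rho\ge102400$, then for every $K$ there are $F\in\mathcal F_{\rm obj}(L,\mu,0,0,\rho)$ and $x_0$ such that every admissible run satisfies

$$
F(x_R)-F^*\ge c\Delta e^{-CR/(\bar\rho\kappa)}.
$$

*Proof.* Theorems 4 and 5 are proved in Appendix C. The objective has a narrow channel leading to its minimizer, with barriers alongside it. The steep channel walls preserve the PŁ condition at the barriers. Component gradients push the iterates out of the channel, where a barrier undoes their progress. Each barrier therefore takes many rounds to pass, and halving the error requires passing $\Theta(\kappa)$ of them. ∎

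Define the *minimax error* of local RR as the infimum, over admissible step-size sequences, of the worst-case value of $\mathbb E[F(x_R)-F^*]$ on $\mathcal F_{\rm obj}(L,\mu,\nu,\tau,\rho)$.

**Corollary 6 (The rate of local RR).** Let $M\ge2$, $\bar\rho\ge102400$ and $K\ge192\kappa\log(MN)$. The minimax error lies between

$$
c\Delta e^{-CR/(\bar\rho\kappa)}+c\min\{\Delta,\mathcal E_{\rm loc}\}
\qquad\text{and}\qquad
\Delta e^{-R/(32\bar\rho\kappa)}+C\min\{\Delta,\mathcal E_{\rm loc}\}.
$$

*Proof.* For the lower bound, take the harder of the two instances in Theorem 5. For the upper bound, use Theorem 2 and (1), or zero step-sizes if $\mathcal E_{\rm loc}>\Delta$. ∎

Theorems 1 and 4 give the same statement for minibatch RR when $\kappa\ge8000$, with $1$ and $\mathcal E_{\rm mb}$ in place of $\bar\rho$ and $\mathcal E_{\rm loc}$.

**Can local RR beat minibatch RR?** Under the conditions of Corollary 6, it cannot save more than a constant factor in the worst-case number of rounds. Even when $\nu=\tau=0$, it needs $\Theta(\bar\rho)$ times as many rounds to reach high accuracy.

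**Does averaging help?** YRS asked whether iterate averaging could improve their rate. It cannot. For step-sizes in $[0,2/L]$, the proofs of Theorems 4 and 5 bound $F-F^*$ from below on the whole convex hull of the iterates.

## 5 Synchronized shuffling: the best use of coordination

Suppose $M$ divides $N$. In the synchronized shuffling scheme of YRS, each epoch draws independent uniform permutations $\sigma$ of $[N]$ and $\pi$ of $[M]$. It then sets $\sigma^m(j)=\sigma(j+\pi(m)N/M)$, with positions read cyclically. Put $\bar\lambda=\min\{\lambda,\nu\}$ and

$$
\mathcal S_{\rm mb}:=\frac{L^2}{\mu^3K^2}\left(\frac{\nu^2}{M^2N}+\frac{\bar\lambda^2}{MN}\right),\qquad
\mathcal S_{\rm loc}:=\mathcal S_{\rm mb}+\frac{L^2}{\mu^3K^2}\left(\frac{\nu^2B}{N^2}+\frac{\lambda^2B^2}{N^2}\right).
$$

**Theorem 7 (Upper bounds with synchronized shuffling).** On $\mathcal F_{\rm cmp}(L,\mu,\nu,\lambda)$, synchronized shuffling satisfies Theorems 1 and 2 and Proposition 3 with $\bar\rho=1$ and with $\mathcal S_{\rm mb},\mathcal S_{\rm loc}$ in place of $\mathcal E_{\rm mb},\mathcal E_{\rm loc}$. In the high-probability statements, $\log(3/\delta)$ is replaced by $\log^2(MNK/\delta)$.

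**Theorem 8 (Lower bounds for all permutations).** Let $M\ge2$ and $K\ge\kappa\ge8000$. There are $F\in\mathcal F_{\rm cmp}(L,\mu,\nu,\lambda)$ and $x_0$ on which every admissible run of local RR has error at least $c\min\{\Delta,\mathcal S_{\rm loc}\}$. If $2MB\le N$, the same holds for minibatch RR with $\mathcal S_{\rm mb}$.

The proofs are in Appendices B.4 and C.5.

**When is the speedup linear?** For minibatch RR, YRS obtain the rate $1/(M^2NK^2)$ when $\lambda\lesssim\nu/\sqrt{MN}$. Theorem 7 needs only $\lambda\lesssim\nu/\sqrt M$, so the tolerated heterogeneity no longer shrinks as the datasets grow. In the setting of Theorem 8, no choice of permutations tolerates more.

## 6 Conclusion

We determined the large-epoch rates of minibatch and local RR under the PŁ condition, including their dependence on conditioning and heterogeneity. We also showed that synchronized shuffling attains the optimal noise terms.

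Three cases remain outside our results. For $\nu>0$ and $K<192\kappa\log(MN)$, the upper bounds hold but we do not claim they are tight. The exponential term for local RR is matched only when $\bar\rho$ exceeds a constant; some heterogeneity is necessary, since with identical components local RR is gradient descent with $NK$ steps. Finally, the lower bounds do not cover nonconstant schedules with steps above $2/L$, or step-sizes that change within a round.

## A Comparisons with existing results

**Single-machine bounds.** Ahn et al. (2020) proved the upper bound with prefactor $L^2/\mu^3$ under the PŁ condition. Cha et al. (2023) proved the lower bound $\Omega(L\nu^2/(\mu^2NK^2))$ for RR. For convex components with a strongly convex average, this is tight up to logarithms (Liu and Zhou, 2024). Cha et al. also proved $\Omega(L^2\nu^2/(\mu^3N^2K^2))$ for arbitrary permutations under a relaxed noise assumption.

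**Distributed lower bounds.** The bounds of YRS, Karimireddy et al. (2020), Glasgow et al. (2022) and Patel et al. (2026) use convex instances. Ours are nonconvex. They have dimension $4$ for the terms in $\tau$ and $\rho$, and up to $MN+2$ for the terms in $\nu$. They show that the PŁ upper bounds are tight, but say nothing about the strongly convex subclass. Yue et al. (2023) proved the oracle lower bound $\Omega(\kappa\log(1/\epsilon))$ for PŁ functions. The additional factor $\bar\rho$ in Theorem 5(b) is a cost of local steps.

**Coordinated orders.** Cooper et al. (2023) obtain the rate $\tilde O((MNK)^{-2})$ by balancing gradients across machines. Their analysis controls prefix sums in $\ell_\infty$, so its constants depend on the dimension when expressed in Euclidean terms. This is consistent with Theorem 4.

**Borrowed techniques.** The view of an epoch as an inexact gradient step is taken from YRS and Ahn et al. The constant-then-decreasing schedule follows Stich (2019). Decay per round is known for strongly convex local SGD with replacement (Koloskova et al., 2020). Appendix B.4 uses the variance calculation of Hoeffding (1951). Rajput et al. (2020) and YRS already turn excursions within an epoch into a bias, using skewed quadratics. The simplex vectors in Appendix C.3 are the classical example of vectors that have large prefix sums in every order.

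## B Proofs of upper bounds

Write $\operatorname{gap}(x)=F(x)-F^*$.

### B.1 Elementary lemmas

**Lemma 9.** Assumption 3 holds with $\bar\rho$ in place of $\rho$.

*Proof.* We use the standard gradient-flow argument (Karimi et al., 2016). Along the flow from $x$, the quantity $\sqrt{\operatorname{gap}}$ decreases at rate at least $\sqrt{\mu/2}\,\|\nabla F\|$. The flow thus has length at most $\sqrt{2\operatorname{gap}(x)/\mu}\le\|\nabla F(x)\|/\mu$, and it converges to a minimizer $x^*$. Assumption 3 at $x^*$ gives

$$
\frac1M\sum_m\|\nabla F^m(x)\|\le\tau+L\|x-x^*\|\le\tau+\kappa\|\nabla F(x)\|.\qquad∎
$$

**Lemma 10.** Let $x^+=x-H(\nabla F(x)+e)$, where $0\le H\le1/L$ and $\|e\|\le\frac12\|\nabla F(x)\|+E$. Then

$$
\operatorname{gap}(x^+)\le(1-\mu H/2)\operatorname{gap}(x)+HE^2.
$$

*Proof.* Smoothness gives $F(x^+)\le F(x)-\frac H2\|\nabla F(x)\|^2+\frac H2\|e\|^2$. Apply $\|e\|^2\le\frac12\|\nabla F(x)\|^2+2E^2$ and the PŁ condition. ∎

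**Lemma 11.** Let $G_1,\dots,G_q$ be $L$-Lipschitz, let $z_j=z_{j-1}-s(G_j(z_{j-1})+e_j)$, and suppose $0\le sqL\le1/2$. Then

$$
\frac1q\sum_{j=0}^{q-1}\|z_j-z_0\|\le\frac{2s}q\sum_{j=0}^{q-1}\Big\|\sum_{l\le j}G_l(z_0)\Big\|+2s\sum_{l=1}^q\|e_l\|.
$$

*Proof.* Let $D$ be the left side. For each $j$,

$$
\|z_j-z_0\|\le s\Big\|\sum_{l\le j}G_l(z_0)\Big\|+sqLD+s\sum_l\|e_l\|.
$$

Average over $j$ and rearrange. ∎

**Lemma 12.** Given $0<\bar\gamma\le1/2$ and $T\ge1$, set

$$
\gamma_t=\frac3{s_t},\qquad s_t=\frac3{\bar\gamma}+\max\{0,\,t-\lceil T/2\rceil\},\qquad \Pi_t=\prod_{t<l\le T}(1-\gamma_l).
$$

Then $\Pi_0\le e^{-\bar\gamma T/2}$, $\ \sum_{t=1}^T\gamma_t\Pi_t\le1$, and $\sum_{t=1}^T\gamma_t^3\Pi_t\le108/T^2$.

*Proof.* The first $\lceil T/2\rceil$ factors give the first bound, and the second sum telescopes. The third sum is $W_T$, where $W_1=\gamma_1^3$ and $W_t=(1-\gamma_t)W_{t-1}+\gamma_t^3$. We claim $W_t\le27/s_t^2$. This holds for $t=1$. With $s=s_t$ we have $s_{t-1}\ge s-1$, so the induction step follows from

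$$
\frac{s-3}{s(s-1)^2}+\frac1{s^3}\le\frac1{s^2}.
$$

This inequality is equivalent to $s^2(s-3)\le(s-1)^3$, which is true. Finally, $s_T\ge T/2$. ∎

### B.2 Rounds and epochs as inexact gradient steps

This subsection holds for arbitrary permutations. Fix an epoch, call its shared iterates $z_0,\dots,z_n$, and put $g^m_j=\nabla f^m_{\sigma^m(j)}$. Let $h=B\eta$ for local RR and $h=\eta$ for minibatch RR. Round $r$ reads

$$
z_r=z_{r-1}-h\,(G_r(z_{r-1})+e_r),\qquad G_r=\frac1{MB}\sum_m\sum_{l=1}^Bg^m_{(r-1)B+l}.
$$

For local RR, $\|e_r\|$ is at most $L$ times the average distance from the local query points to $z_{r-1}$. If $hL\le1/2$, Lemma 11 applied on each machine gives

$$
\|e_r\|\le\frac{2\eta L}{MB}\sum_m\sum_{i=0}^{B-1}\Big\|\sum_{l=1}^ig^m_{(r-1)B+l}(z_{r-1})\Big\|.\tag{2}
$$

For minibatch RR, $e_r=0$. All bounds below then hold with $\bar\rho$ replaced by $1$, and with $\tau$ and $Q$ replaced by $0$.

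**One round.** Suppose $hL\bar\rho\le1/2$. By (2) and Lemma 9,

$$
\|e_r\|\le hL\big(\nu+\tau+\bar\rho\|\nabla F(z_{r-1})\|\big).
$$

Also $\|G_r-\nabla F\|\le\nu$ everywhere. Lemma 10 applies with $E=\frac32\nu+hL\tau$. Writing $\gamma=\mu h/2$, we obtain

$$
\operatorname{gap}(z_r)\le(1-\gamma)\operatorname{gap}(z_{r-1})+\gamma\frac{9\nu^2}\mu+\gamma^3\frac{16L^2\tau^2}{\mu^3}
\qquad\text{if }\gamma\le\frac1{4\bar\rho\kappa}.\tag{3}
$$

**One epoch.** Now let $h$ be constant during the epoch, and put $H=nh$. Suppose $HL\le1/8$ and $hL\bar\rho\le1/8$. Set $\xi^m_j=g^m_j(z_0)-\nabla F^m(z_0)$ and

$$
P=\frac1n\sum_{r=0}^{n-1}\Big\|\frac1{MN}\sum_m\sum_{j\le rB}\xi_j^m\Big\|,\qquad
Q=\frac1{MN}\sum_m\sum_{r=0}^{n-1}\sum_{i=0}^{B-1}\Big\|\frac1N\sum_{l=1}^i\xi^m_{rB+l}\Big\|.
$$

Let $g=\|\nabla F(z_0)\|$, $D=\frac1n\sum_{r=0}^{n-1}\|z_r-z_0\|$ and $\bar e=\frac1n\sum_{r=1}^n\|e_r\|$. The inner norm in (2) is at most

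$$
\Big\|\sum_{l=1}^i\xi^m_{(r-1)B+l}\Big\|+i\big(\|\nabla F^m(z_0)\|+L\|z_{r-1}-z_0\|\big).
$$

Averaging (2) over rounds therefore gives

$$
\bar e\le2HLQ+hL(\tau+\bar\rho g+LD).
$$

Lemma 11 applied to the shared iterates gives

$$
D\le Hg+2HP+2H\bar e.
$$

With $Z=P+Q+\tau/n$, these two bounds imply

$$
LD+\bar e\le\tfrac14g+2HLZ+\tfrac14(LD+\bar e),
\qquad\text{so}\qquad LD+\bar e\le\tfrac12g+3HLZ.
$$

Since $\sum_rG_r=n\nabla F$, we have $z_n=z_0-H(\nabla F(z_0)+e)$ with $\|e\|\le LD+\bar e$. Lemma 10, now with $\gamma=\mu H/2$, yields

$$
\operatorname{gap}(z_n)\le(1-\gamma)\operatorname{gap}(z_0)+\gamma^3\frac{72L^2Z^2}{\mu^3}
\qquad\text{if }\gamma\le\frac1{16\kappa\max\{1,\bar\rho/n\}}.\tag{4}
$$

### B.3 Proofs of Theorems 1 and 2 and Proposition 3

**The schedule.** If $\bar\rho\ge n$, apply (4) to all $K$ epochs. Take $H=2\gamma_t/\mu$ in epoch $t$, with $\gamma_t$ from Lemma 12 for $T=K$ and $\bar\gamma=n/(16\bar\rho\kappa)$. The initial gap is multiplied by at most $e^{-R/(32\bar\rho\kappa)}$.

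If $\bar\rho<n$, use two phases.

1. In the first $T=n\lceil K/2\rceil\ge R/2$ rounds, take $h=2\gamma_t/\mu$ with $\bar\gamma=1/(4\bar\rho\kappa)$. By (3) and Lemma 12, the gap is then at most
$$
\Delta e^{-R/(16\bar\rho\kappa)}+\frac{9\nu^2}\mu+\frac{CL^2\tau^2}{\mu^3R^2}.
$$
2. In the remaining $T=\lfloor K/2\rfloor\ge K/3$ epochs, take $H=2\gamma_t/\mu$ with $\bar\gamma=1/(16\kappa)$ and apply (4). The preceding bound is multiplied by at most $e^{-K/(96\kappa)}$.

In both cases, Lemma 12 gives deterministic weights $\alpha_k\ge0$ with sum one such that

$$
\operatorname{gap}(x_R)\le\Delta e^{-R/(32\bar\rho\kappa)}+\frac{9\nu^2}\mu e^{-K/(96\kappa)}+\frac{CL^2}{\mu^3K^2}\Big(\frac{\tau^2}{n^2}+Y\Big),
\qquad Y=\sum_k\alpha_k\frac{P_k^2+Q_k^2}2.\tag{5}
$$

Here $P_k,Q_k$ are the values of $P,Q$ in epoch $k$.

For Proposition 3, iterate (4) with the constant $\gamma=\ell/K$. Since $\sum_{j\ge0}\gamma^3(1-\gamma)^j=\gamma^2$, we get, with different weights in $Y$,

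$$
\operatorname{gap}(x_R)\le\Delta e^{-\ell}+\frac{C\ell^2L^2}{\mu^3K^2}\Big(\frac{\tau^2}{n^2}+Y\Big).\tag{6}
$$

**Bounding the noise.** We use the following consequence of YRS Lemma 8. Suppose $\|v^m_i\|\le\nu$ and $\sum_iv_i^m=0$ for each $m\in[M']$, and let the $\sigma^m$ be independent uniform permutations of $[N]$. For $t<N$, with probability at least $1-\delta'$,

$$
\Big\|\sum_{m\le M'}\sum_{j\le t}v^m_{\sigma^m(j)}\Big\|^2\le8\nu^2M't\log\frac2{\delta'}.\tag{7}
$$

By symmetry, the first $t$ positions may be replaced by any fixed $t$ positions.

Let $V=8\nu^2\big(\frac1{MN}+\frac B{N^2}\big)$, omitting the second summand for minibatch RR. Condition on the start of an epoch and apply (7) with $M'=M$ or $M'=1$. Every norm $X$ in the definitions of $P$ and $Q$ satisfies $\Pr(X^2>sV)\le2e^{-s}$. Integrating this tail gives $\mathbb Ee^{X^2/(2V)}\le3$.

The variable $Y$ is at most a deterministic convex combination of these $X^2$. Jensen's inequality therefore gives $\mathbb Ee^{Y/(2V)}\le3$. Hence $\mathbb EY\le2V\log3$, and $Y\le2V\log(3/\delta)$ with probability at least $1-\delta$. Substituting into (5) and (6) proves all three results. ∎

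### B.4 Proof of Theorem 7

Inequalities (5) and (6) hold with $\tau=\lambda$ and $\bar\rho=1$. Each $\sigma^m$ is still uniform, so the bounds on $Q$ are unchanged. It remains to bound $P$. The case $M=1$ is covered above, so let $M\ge2$.

Condition on the start $z_0$ of the epoch, and decompose

$$
\nabla f^m_i(z_0)-\nabla F^m(z_0)=a_i+d^m_i,\qquad a_i=\nabla\bar f_i(z_0)-\nabla F(z_0).
$$

Then $\sum_ia_i=\sum_id^m_i=\sum_md^m_i=0$. Assumption 2 gives $\|a_i\|\le\nu$ and $\|d_i^m\|\le2\nu$, and Assumption 4 gives $\|d^m_i\|\le2\lambda$. Fix a prefix length $t<N$.

**The common part.** During any $N/M$ consecutive steps, the machines together read each index exactly once. Thus $A=\sum_m\sum_{j\le t}a_{\sigma^m(j)}$ reduces to a sum over fewer than $N$ fixed positions of $\sigma$. Distinct draws from a centered population have nonpositive expected inner product, so $\mathbb E\|A\|^2\le N\nu^2$.

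**The machine-specific part.** This part equals

$$
U=\sum_mD_{m,\pi(m)},\qquad D_{m,l}=\sum_{j\le t}d^m_{\sigma(j+lN/M)}.
$$

We have $\sum_mD_{m,l}=0$ and $\mathbb E\|D_{m,l}\|^2\le4N\bar\lambda^2$. The zero sums imply

$$
\sum_{m\ne m',\,l\ne l'}\langle D_{m,l},D_{m',l'}\rangle=\sum_{m,l}\|D_{m,l}\|^2-\sum_m\Big\|\sum_lD_{m,l}\Big\|^2.
$$

Consequently,

$$
\mathbb E[\|U\|^2\mid\sigma]\le\Big(\frac1M+\frac1{M(M-1)}\Big)\sum_{m,l}\|D_{m,l}\|^2,
\qquad\text{so}\qquad \mathbb E\|U\|^2\le8MN\bar\lambda^2.
$$

It follows that $\mathbb EP^2\le\frac{2\nu^2}{M^2N}+\frac{16\bar\lambda^2}{MN}$, which proves the bounds in expectation.

**High probability.** Given $\sigma$, the vector $U$ has mean zero. Reveal $\pi(1),\dots,\pi(M)$ in order. A transposition changes two summands of $U$, so the Doob martingale has increments of norm at most $4\max_{m,l}\|D_{m,l}\|$.

A Euclidean martingale that starts at zero and has $M$ increments bounded by $b$ has squared final norm at most $2Mb^2\log(2/\delta')$, with probability at least $1-\delta'$ (Pinelis, 1994, Theorem 3.5). Apply this to $U$. Apply (7) to $A$, to every $D_{m,l}$, and to the terms of $Q$. A union bound over $O(M^2NK)$ events gives, for all $k$,

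$$
P_k^2+Q_k^2\le C\Big(\frac{\nu^2}{M^2N}+\frac{\bar\lambda^2}{MN}+\frac{\nu^2B}{N^2}\Big)\log^2\frac{MNK}\delta .
$$

The third summand is absent for minibatch RR. ∎

## C Proofs of lower bounds

Multiplying all functions by $4/L$ and all step-sizes by $L/4$ preserves the iterates. It also scales both sides of each claimed bound equally. We may therefore assume $L=4$. Put $\omega=2\mu=8/\kappa\le10^{-3}$.

### C.1 The objective

Define two $C^1$ functions.

- The *gate* $\psi$ equals $0$ on $[0,50]$ and $1$ on $[100,\infty)$. It has $\psi''=1/625$ on $(50,75)$ and $\psi''=-1/625$ on $(75,100)$. Thus $0\le\psi'\le1/25$.
- The *barrier profile* $p$ is odd. Its derivative equals $-10$ on $[0,50]$, $10$ on $[70,115]$ and $0$ on $[125,\infty)$, and is linear in between. Thus $p$ vanishes outside $[-125,125]$, with $|p|\le550$, $|p'|\le10$, and $|p''|\le1$ almost everywhere.

Given $b_0>0$ and an integer $J\ge1$, let $b_j=b_0(1-250\omega)^j$ and $\beta_j=\omega b_j$. For a vector $u$ and scalars $y,w$, set

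$$
F(u,y,w)=\frac12\|u\|^2+\frac\omega2y^2+2w^2+\Psi(u,y),\qquad
\Psi(u,y)=\sum_{j=0}^{J-1}\beta_j^2\,\psi\Big(\frac{\|u\|}{\beta_j}\Big)\,p\Big(\frac{y-b_j}{\beta_j}\Big).
$$

Barrier $j$ occupies the interval $|y-b_j|\le125\beta_j$. These intervals are disjoint, and $\beta_j/2\le\omega y\le2\beta_j$ on the $j$th one.

**Lemma 13.** The function $F$ is $\mu$-PŁ, with $F^*=0$ and $F\ge\frac\omega2y^2+2w^2$. Its $(u,y)$ part has a $2.4$-Lipschitz gradient. Moreover,

$$
\|\nabla F\|\ge\max\{\|u\|/2,\ \omega|y|\},\qquad \|\nabla_u\Psi\|\le22\beta_0,\tag{8}
$$

and for $y>0$,

$$
\|\nabla_u\Psi\|\le44\omega y,\qquad \partial_yF\le21\omega y.\tag{9}
$$

*Proof.* On barrier $j$ we have $|\Psi|\le550\beta_j^2$, $\|\nabla_u\Psi\|\le22\beta_j$ and $|\partial_y\Psi|\le10\beta_j$. This gives (9) and the second part of (8). All three quantities vanish unless $\|u\|>50\beta_j$. Hence $|\Psi|\le\|u\|^2/4$ and $\|\nabla_uF\|\ge\|u\|/2$ everywhere.

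If $\partial_y\Psi=0$, then $\partial_yF=\omega y$. Otherwise $y$ lies on some barrier $j$ and $\|u\|/2>25\beta_j\ge\omega|y|$. This proves (8), even for the $(u,y)$ part $F_0$ of $F$. Therefore

$$
0\le F_0\le\tfrac34\|u\|^2+\tfrac\omega2y^2\le\Big(3+\frac1{2\omega}\Big)\|\nabla F_0\|^2\le\frac{\|\nabla F_0\|^2}{\omega}.
$$

Together with $2w^2\le(4w)^2/\omega$, this is the PŁ condition with constant $\omega/2=\mu$.

Almost everywhere, the $uu$, $yy$ and $uy$ blocks of $\nabla^2\Psi$ have norms at most $0.88$, $1$ and $0.4$. Thus $\nabla\Psi$ is $1.4$-Lipschitz. ∎

We start from $x_0=(0,\,b_0,\,b_0\sqrt\omega/2)$, where $F(x_0)=\omega b_0^2$. Every component will differ from $F$ by a function of $(u,y)$ only.

If the step-size is a constant larger than $2/L=1/2$, then $|w|$ never decreases, so $F(x_R)\ge\omega b_0^2/2$. This implies each bound proved below. From now on, all step-sizes are at most $1/2$. We will show that every iterate has $y\ge b_J$. Then $F\ge\omega b_J^2/2$ on the convex hull of the iterates.

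### C.2 The cost of passing a barrier

A *step* is one local update for local RR, and one round for minibatch RR. In the latter case we treat the shared iterate as a single machine. From here on, $\eta_t$ denotes the step-size of step $t$, which we call its *size*. In all our instances, each step satisfies

$$
y^+\ge y-\eta\,\partial_yF.\tag{10}
$$

Fix a barrier $j$ and write $s=(y-b_j)/\beta_j$. Call a step **open** if $\|u\|<100\beta_j$ at its query point, and **closed** otherwise. Whenever $s\ge-50$,

$$
s^+\ge\begin{cases}\min\{s-2\eta,\,8\}&\text{for an open step},\\ \min\{s+8\eta,\,8\}&\text{for a closed step}.\end{cases}\tag{11}
$$

Indeed, for $|s|\le50$ we have $\partial_yF=\beta_j(1+\omega s-10\psi)$, and $\psi=1$ at a closed step. For $s>50$, (9) gives $y^+\ge(1-21\omega)(b_j+50\beta_j)\ge b_j+8\beta_j$.

Partition the steps of the run into at most $T$ intervals, called **blocks**. For a number $\theta>0$, consider the following conditions. Those involving open steps are required for each barrier $j$ and each machine, for as long as that machine's iterates have stayed in $y\ge b_j/2$.

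- **(B)** If $t<t'$ are open steps in the same block, then $\sum_{t\le l<t'}\eta_l\le\theta$.
- **(L)** For local RR: each round meets at most two blocks, and has at least two steps in each block it meets.
- **(M)** For minibatch RR: if $t<t'$ are open steps and $\eta_t>\theta$, then $\sum_{t<l<t'}\eta_l\ge\eta_t/4$.

**Lemma 14.** Suppose (10), (B), and the applicable one of (L) and (M) hold. If $\theta\le1/8$ and $T\le J/(8\theta)$, then all iterates have $y\ge b_J$.

*Proof.* Fix $j$. Call a step *short* if its size is at most $\theta$, and *long* otherwise. By (B), the short open steps of one machine in one block have total size at most $2\theta$. All its open steps in that block have total size at most $\theta+1\le2$.

Suppose that all iterates up to some synchronization have $s\ge0$. Follow the run from there until the first synchronization with $s<-3$, or until the run ends. Call this the *stretch* of barrier $j$, and call it *complete* in the first case. We claim that

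1. all iterates in the stretch have $s\ge-11$;
2. a complete stretch meets at least $1/(4\theta)$ blocks.

*Local RR.* Each round of the stretch starts at $s\ge-3$. By (L), a machine's open steps in that round have total size at most $4$. Induction on the steps, using (11), gives $s\ge-11$. In particular, (B) and (11) remain applicable at each step. This proves claim 1.

Consider consecutive steps of one machine within a round, and let $S_o,S_c$ be the total sizes of the open and closed steps among them. Iterating (11) gives

$$
s_{\rm end}\ge\min\{s_{\rm start}+8S_c-2S_o,\ 8-2S_o\}.
$$

Put $V=\min\{s,0\}$. In a round of long steps, each intersection with a block contains at most one open step, by (B). It contains at least one closed step of the same size, by (L). So $S_o\le S_c$ and $S_o\le1$ on that intersection, and $V$ does not decrease. In a round of short steps, $V$ decreases by at most $2S_o$.

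Since $V$ is concave, its value after synchronization is at least its average over the machines. The total decrease of $V$ in the stretch is thus at most $4\theta$ times the number of blocks met. A complete stretch decreases $V$ by more than $3$, which proves claim 2.

*Minibatch RR.* Claim 1 is immediate from (11). In a complete stretch, consider the steps from the last iterate with $s\ge0$ onward, and let $S_o,S_c$ be their open and closed totals. Each of these steps ends below $0$, so the truncation in (11) is inactive. Hence $2S_o-8S_c>3$.

By (M), the closed steps between a long open step and the next open step cancel its contribution to $2S_o-8S_c$. The last open step contributes at most $2$. The short open steps therefore have total size more than $1/2$, which proves claim 2.

*Passing from one barrier to the next.* The run starts at $y=b_0$. Since $b_j-11\beta_j\ge b_{j+1}$, the stretch of barrier $j+1$ can start where a complete stretch of barrier $j$ ends. Consecutive stretches share at most one block. If all $J$ stretches were complete, we would have

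$$
T\ge\frac J{4\theta}-(J-1)>\frac J{8\theta},
$$

a contradiction. The run therefore ends during some stretch, and claim 1 gives $y\ge b_J$ throughout. ∎

### C.3 Lower bounds for the noise terms

Take

$$
f_i^m=F-\langle\xi^m_i,u\rangle,\qquad\sum_{m,i}\xi^m_i=0.
$$

These components are $4$-smooth, average to $F$, and satisfy (10).

Define $\hat u$ by running the recursion for $u$ without $\Psi$. Thus $\hat u$ starts at $0$, follows $\hat u^+=(1-\eta)\hat u+\eta\xi$, and is averaged at synchronizations. Here $\xi$ is the vector of the component used, or the average of these vectors over the minibatch. Induction using (8) gives $\|u-\hat u\|\le22\beta_0$. Hence $\|\hat u\|\le122\beta_0$ at any step that is open for any barrier.

Let $\hat u_t$ be the value at the query point of step $t$. Say that the partition has **strength** $a$ if, for each machine and block, there are a unit vector $z$ and a number $a'\ge a$ such that $\phi_t=\langle z,\hat u_t\rangle$ satisfies

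$$
\phi_{t+1}=(1-\eta_t)\phi_t+\eta_ta'\tag{12}
$$

whenever $t$ and $t+1$ lie in the block. For minibatch RR, we also require (12) at the last step of the block, and $\phi_{t+1}\ge(1-\eta_t)\phi_t-\eta_ta'$ at every step of the run.

**Lemma 15.** Let $T\ge\kappa$ and $a>0$. Suppose a partition into at most $T$ blocks has strength $a$ for every run and, for local RR, satisfies (L). Then $J$ and $b_0$ can be chosen so that $F(x_0)\le\Delta$ and every run satisfies

$$
F(x_R)\ge c\min\Big\{\Delta,\ \frac{L^2a^2}{\mu^3T^2}\Big\}.
$$

*Proof.* Choose

$$
J=\Big\lfloor\frac1{500\omega}\Big\rfloor,\qquad\theta=\frac J{8T},\qquad b_0=\min\Big\{\sqrt{\frac\Delta\omega},\ \frac{\theta a}{500\omega}\Big\}.
$$

Then $\kappa/8000\le J\le\kappa$, $\theta\le1/8$ and $b_J\ge b_0/2$. At open steps, $|\phi_t|\le\Gamma:=\theta a'/4$.

For open steps $t<t'$ in one block, (12) gives

$$
a'-\Gamma\le a'-\phi_{t'}\le(a'+\Gamma)\exp\Big(-\sum_{t\le l<t'}\eta_l\Big).\tag{13}
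$$

The sum is therefore at most $\log\frac{1+\theta/4}{1-\theta/4}\le\theta$. This is (B).

For (M), use the vector $z$ of the block containing $t$. Then $\phi_{t+1}\ge\eta_ta'-\Gamma$ and $\Gamma<\eta_ta'/4$. Every later step satisfies $a'+\phi_{l+1}\ge(1-\eta_l)(a'+\phi_l)$, so

$$
a'+\Gamma\ge a'+\phi_{t'}\ge\Big(1-\sum_{t<l<t'}\eta_l\Big)(a'+\eta_ta'-\Gamma).
$$

Rearranging gives $\sum_{t<l<t'}\eta_l\ge(\eta_ta'-2\Gamma)/(2a')\ge\eta_t/4$.

Lemma 14 now yields $F(x_R)\ge\omega b_0^2/8$, which is the stated bound. ∎

**Four instances.** Let $e_i$ denote standard basis vectors, and put $q_i=e_i-\frac1N\mathbf 1\in\mathbb R^N$. For $\emptyset\ne S\subsetneq[N]$, let $z_S$ be the unit vector along $\sum_{i\in S}q_i$. Direct calculation gives

$$
\langle z_S,q_i\rangle=\begin{cases}\chi,&i\in S,\\[2pt]-\dfrac{|S|}{N-|S|}\,\chi,&i\notin S,\end{cases}
\qquad\chi=\sqrt{\frac1{|S|}-\frac1N}.\tag{14}
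$$

If $|S|=\lfloor N/2\rfloor$, then $\chi\ge N^{-1/2}$ and all these inner products are at least $-\chi$.

**(I) Separate data, either method, $B\le N/2$.** Take $\xi^m_i=\nu\,e_m\otimes q_i\in\mathbb R^{MN}$. This instance lies in both $\mathcal F_{\rm obj}(L,\mu,\nu,0,1)$ and $\mathcal F_{\rm cmp}(L,\mu,\nu,\nu)$.

Split each epoch into at most three blocks of at most $\lfloor n/2\rfloor$ rounds. Given a block, choose $S_m$ of size $\lfloor N/2\rfloor$ containing the indices that machine $m$ uses in it. Set $z=M^{-1/2}\sum_me_m\otimes z_{S_m}$.

By (14), every vector $\xi_i^m$ used in the block has inner product $a'=\nu\chi/\sqrt M$ with $z$. Every other one has inner product at least $-a'$. The block starts at a synchronization, so $\phi_t$ is the same on all machines during the block, and averaging does not change it. Lemma 15 applies with

$$
a=\nu/\sqrt{MN},\qquad T=3K.
$$

**(II) Shared data, either method, $2MB\le N$.** Take $\xi^m_i=\nu q_i$. This instance lies in $\mathcal F_{\rm cmp}(L,\mu,\nu,0)$.

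Use blocks of $\lfloor N/(2MB)\rfloor\ge N/(4MB)$ rounds, the last possibly shorter. All indices used by any machine in a block lie in one set $S$ of size $\lfloor N/2\rfloor$. With $z=z_S$, the argument for (I) gives

$$
a=\nu/\sqrt N,\qquad T=4MK.
$$

**(III) Shared data, local RR.** Take the same vectors as in (II). If $B\le3$, each round is a block. If $B\ge4$, split each round into blocks of $\lceil B/2\rceil$ and $\lfloor B/2\rfloor$ steps.

Given a machine and a block, let $S$ consist of the indices used at all steps of the block except the last. Then $1\le|S|\le2B/3$, so $\chi^2\ge\frac3{2B}-\frac1N\ge\frac1{2B}$. No averaging occurs inside a block. With $z=z_S$ we obtain

$$
a=\nu/\sqrt{2B},\qquad T=2R.
$$

**(IV) Heterogeneous machines, local RR, $M\ge2$.** Let $v_m=(\cos\frac{2\pi m}M,\sin\frac{2\pi m}M)$ and $\xi_i^m=\tau v_m$. Since $\sum_mv_m=0$, this instance lies in $\mathcal F_{\rm cmp}(L,\mu,0,\tau)$. Let each round be a block, and take $z=v_m$ on machine $m$. Then

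$$
a=\tau,\qquad T=R.
$$

Condition (L) holds in all four cases, and $K\ge\kappa$ implies $T\ge\kappa$. Up to constants, the four values of $a^2/T^2$ are

$$
\frac{\nu^2}{MNK^2},\qquad\frac{\nu^2}{M^2NK^2},\qquad\frac{\nu^2B}{N^2K^2},\qquad\frac{\tau^2B^2}{N^2K^2}.
$$

### C.4 Lower bound for the initial-error term (Theorem 5(b))

Let $u\in\mathbb R^2$, take $v_m$ as in (IV), and set

$$
f^m_i=F-\zeta\,y\,\langle v_m,u\rangle,\qquad\zeta=\bar\rho/\kappa=\bar\rho\,\omega/8\le1.
$$

The components average to $F$, are $4$-smooth by Lemma 13, and have $\nu=0$. By (8),

$$
\|\nabla F^m-\nabla F\|\le\zeta(|y|+\|u\|)\le\zeta\Big(\frac1\omega+2\Big)\|\nabla F\|\le\frac{\bar\rho}4\|\nabla F\|.
$$

Since $1+\bar\rho/4\le\rho$, Assumption 3 holds with $\tau=0$.

Suppose a round starts at $u=0$. By rotational symmetry, machine $m$ has $u=\phi v_m$ throughout the round, with $(\phi,y)$ common to all machines. Averaging then returns $u$ to $0$. This description therefore applies to every round.

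If $y>0$ and $\phi\ge0$, then (9) and $\zeta\ge88\omega$ give

$$
\phi^+\ge(1-\eta)\phi+\tfrac12\eta\zeta y\ge0,\qquad
y^+=y-\eta\,\partial_yF+\eta\zeta\phi\ge(1-21\omega)y>0.
$$

By induction, $y>0$ and $\phi\ge0$ throughout the run, so (10) holds.

Let each round be a block, which gives (L). Fix a barrier $j$. While $y\ge b_j/2$, we have

$$
\phi^+\ge(1-\eta)\phi+\eta a',\qquad a'=\zeta b_j/4=\bar\rho\beta_j/32.
$$

Put $\theta=12800/\bar\rho\le1/8$. Open steps have $|\phi|<100\beta_j=\theta a'/4$, so (13) again gives (B).

Choose $J=\lceil8\theta R\rceil$ and $b_0=\sqrt{\Delta/\omega}$. Lemma 14 with $T=R$ yields

$$
F(x_R)\ge\frac\Delta2(1-250\omega)^{2J}\ge\frac\Delta2e^{-1000\omega J}\ge\frac\Delta{2e}e^{-8000\omega\theta R}.
$$

Since $\omega\theta=102400/(\bar\rho\kappa)$, this proves Theorem 5(b). ∎

### C.5 Proofs of Theorems 4, 5(a) and 8

Each claimed bound involves at most four terms. It suffices to give an instance for each nonzero term and then select the instance for the largest one.

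**Theorem 4.** Instance (I) gives the term $\min\{\Delta,\mathcal E_{\rm mb}\}$. For the exponential term, let every component be $\frac\mu2y^2+\frac L2w^2$, and start with both summands equal to $\Delta/2$. Step-sizes in $[0,2/L]$ leave error at least $\frac\Delta2(1-2/\kappa)^{2R}\ge\frac\Delta2e^{-8R/\kappa}$. A larger constant step-size leaves error at least $\Delta/2$.

**Theorem 5(a).** Instances (I), (III) and (IV) give the three terms of $\mathcal E_{\rm loc}$. Instance (I) is unavailable only when $B=N$, and then its term is at most that of (III).

**Theorem 8.** Instance (II) gives the term in $\nu^2/(M^2N)$. Instance (I), with $\bar\lambda$ in place of $\nu$, gives the term in $\bar\lambda^2/(MN)$. This proves the claim for minibatch RR.

For local RR, add (III), and (IV) with $\tau=\lambda$. If $2MB>N$, then both $\nu^2/(M^2N)$ and $\bar\lambda^2/(MN)$ are at most $2\nu^2B/N^2$, so these last two instances suffice. ∎
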